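# The degrees of ill-posedness of testing and estimation on convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear inverse problem on a convex compact class we compare recovering the solution with testing a proposed solution, uniformly over proposals from the class. Under deterministic noise the two tasks are equally hard. In Gaussian white noise we prove that the minimax error at noise level $\delta$ is at most 20 times the testing radius at level $\sqrt{\delta p_\delta}$, where $p_\delta$ is the minimax error of estimating the exact data. For a Hilbert norm and power bounds on entropy and testing radius, the degree of ill-posedness of estimation exceeds that of testing by at most $1/4$. This holds for every bounded operator, and also for independent sampling from laws that depend affinely on the solution. Finally, for problems of degree $(a,s)$, defined through entropy and deterministic stability, we determine the range of the testing degree, apart from attainment of its upper endpoint.

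*Mathematics Subject Classification.* 62G05, 62G10, 65J20, 41A46.

*Key words and phrases.* Ill-posed problems, goodness-of-fit testing, Gaussian noise, deterministic noise, convex classes, entropy numbers.

---

**1.** Let the data be

$$y=Ax+\delta\xi,\qquad x\in\mathfrak M. \tag{1}$$

Here $\mathfrak M$ is a convex compact subset of a real separable Hilbert space $X$, and $A$ is a bounded linear operator from $X$ to a separable Hilbert space, not constant on $\mathfrak M$. The minimax errors for bounded noise and for Gaussian white noise are

$$e_\delta^{\det}=\inf_{\hat x}\sup_{x\in\mathfrak M}\sup_{\|\xi\|\le1}\|\hat x-x\|,\qquad e_\delta^{\rm stoc}=\inf_{\hat x}\sup_{x\in\mathfrak M}(\mathbf E\|\hat x-x\|^2)^{1/2}.$$

For a class of smoothness $s$, let us say that a quantity of order $\delta^{s/(s+b)}$ has *degree* $b$. Nussbaum and Pereverzev (1999) considered balls in a Hilbert scale and operators which smooth by $a$ steps of that scale. There $e_\delta^{\det}$ has degree $a$ (Natterer (1984)), and they showed, for operators diagonal in the scale, that $e_\delta^{\rm stoc}$ has degree $a+1/2$.

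Part of this additional half degree is already needed to check a solution. Define the *testing radius* $r_\delta$ as the infimum of those $\rho>0$ such that, for every $x_0\in\mathfrak M$, some test of

$$x=x_0\qquad\text{against}\qquad x\in\mathfrak M,\ \|x-x_0\|\ge\rho \tag{2}$$

has both error probabilities at most $1/4$ in white noise. Tests may be randomized. If $\mathfrak M=-\mathfrak M$, restricting to $x_0=0$ changes $r_\delta$ by at most a factor 2, since $(x-x_0)/2\in\mathfrak M$.

Under deterministic noise one checks $x_0$ by comparing the discrepancy $\|y-Ax_0\|$ with $\delta$. The resulting radius, which cannot be improved, is $\omega(2\delta)$, where

$$\omega(\delta)=\sup\{\|x-x'\|:\ x,x'\in\mathfrak M,\ \|A(x-x')\|\le\delta\}.$$

It is classical that

$$\omega(2\delta)/2\le e_\delta^{\det}\le\omega(2\delta). \tag{3}$$

So in this model checking is as hard as solving.

In white noise the testing radius for the above balls has degree $a+1/4$. See Ingster (1993) for $A=I$, and Ingster, Sapatinas and Suslina (2012) and Laurent, Loubes and Marteau (2012) for inverse problems. For Besov balls the advantage of testing over estimation can be smaller (Lepski and Spokoiny (1999)). The lower bounds in these papers come from priors constructed coordinate by coordinate. For estimation, in contrast, there is a general theory based on entropy (Birgé (1983), Yang and Barron (1999)).

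Gerber and Polyanskiy (2024) noticed that for several regular classes the sample sizes needed for accuracy $\varepsilon$ satisfy $n_{\rm est}\asymp\varepsilon^2n_{\rm test}^2$. The closest general result known to us is due to Jia and Polyanskiy (2025). They bound the complexity of testing from below by the square root of that of estimation, when $A=I$ and the convex class is orthosymmetric, that is, invariant under changes of sign of individual coordinates. For tests based on Kolmogorov widths see also Li and Neykov (2026).

We show that convexity alone limits the advantage of testing, for any operator. Let $p_\delta$ be the minimax root mean square error of estimating $Ax$ in white noise. Theorem 1 states that

$$\tfrac14\,r_\delta\le e_\delta^{\rm stoc}\le20\,r_{\sqrt{\delta p_\delta}}. \tag{4}$$

Theorem 2 replaces $p_\delta$ by the entropy of $\mathfrak M$ and also covers independent sampling. For power rates it shows that passing from testing to estimation costs at most a quarter of a degree. Theorems 3 and 4 concern problems of degree $(a,s)$, as defined in Section 5. For them, up to a logarithm in the upper bound on $r_\delta$, the testing degree lies between $a+1/4$ and $a+\gamma^*$, where

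$$1/\gamma^*=\max\{2,\ 4-1/(s+a)\}, \tag{5}$$

and every value in $[a+1/4,\,a+\gamma^*)$ occurs.

The alternatives that are hard to detect will be posterior distributions of the estimation problem, tested against their own means. The idea that conditioning on a few observations removes correlations is borrowed from the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). Its Gaussian forms are due to Eldan (2020) and El Alaoui and Montanari (2022).

**2.** In Sections 2–4 the space $X$ may be any separable Banach space, unless stated otherwise. We treat two models together.

(W) We observe $Y^t=(uAx+W_u)_{0\le u\le t}$, where $W$ is a cylindrical Wiener process. By sufficiency this is (1) with white noise and $\delta=t^{-1/2}$.

(S) We observe $Y^t=(Z_1,\dots,Z_t)$, independent with law $P_x$. The map $x\mapsto P_x$ is affine on $\mathfrak M$, and the laws have a common $\sigma$-finite dominating measure. Density estimation and density deconvolution are examples.

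In (S) times are integers, and $\int_0^T$ means $\sum_{t=0}^{T-1}$. Write $e(t)$ and $r(t)$ for the minimax root mean square error and the testing radius based on $Y^t$. Both are nonincreasing. If $P_x^t$ is the law of $Y^t$ and $K$ is the Kullback–Leibler divergence, then $K(P_x^t,P_{x'}^t)=t\,d(x,x')$, where

$$d(x,x')=\tfrac12\|A(x-x')\|^2\ \text{ in (W)},\qquad d(x,x')=K(P_x,P_{x'})\ \text{ in (S)}.$$

For $\lambda\ge1$ and $x_0\in\mathfrak M$, the map $x\mapsto x_0+(x-x_0)/\lambda$ sends $\mathfrak M$ into itself. The corresponding map of the data (1) divides the noise by $\lambda$. Hence

$$e^{\rm stoc}_{\lambda\delta}\le\lambda e^{\rm stoc}_\delta,\qquad r_{\lambda\delta}\le\lambda r_\delta,\qquad\omega(\lambda\delta)\le\lambda\omega(\delta). \tag{6}$$

Put

$$\bar r(n)=\sup_{0<m\le n}\sqrt{m/n}\;r(m).$$

This function is nonincreasing, and in (W) it equals $r(n)$ by (6).

We use the minimax theorem in the following form: $e(t)^2$ is the supremum of the Bayes risks over finitely supported priors on $\mathfrak M$. It applies because the experiment is dominated, estimators may be taken with values in a compact convex set, and the loss is continuous and convex (Le Cam (1986), Chapter 2). To be precise, we apply it to estimators with values in $\mathfrak M$. This gives upper bounds for $e(t)$ from the risks of posterior means, which is the only direction we need.

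Accordingly, a *random signal* will mean a random element $\theta$ with values in the convex hull of a finite subset of $\mathfrak M$. Its conditional expectations are again random signals. Observations *generated from* $\theta$ have law $P_\theta^t$, conditionally on $\theta$ and on all variables introduced before them.

If $\theta_i=\mathbf E[\theta\mid\mathcal F_i]$ and $\mathcal F_2\subset\mathcal F_1$, then

$$\mathbf E\,d(\theta,\theta_2)=\mathbf E\,d(\theta,\theta_1)+\mathbf E\,d(\theta_1,\theta_2). \tag{7}$$

In (W) this is the Pythagorean theorem. In (S) it is the chain rule for information, because a new observation has conditional law $P_{\theta_i}$ given $\mathcal F_i$. All terms are finite: in (S) they are at most the logarithm of the number of vertices of the convex hull.

Let $U,V$ be jointly distributed with $\theta$, and let $Y$ be generated from $\theta$. Then the conditional mutual information satisfies

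$$I(U;Y^T\mid V)=\int_0^T\mathbf E\,d\big(\mathbf E[\theta\mid U,V,Y^t],\ \mathbf E[\theta\mid V,Y^t]\big)\,dt. \tag{8}$$

In (S) this is again the chain rule. In (W), for $U=\theta$, it is the formula of Duncan (1970). The general case follows from (7) and the identity $I(U;Y^T\mid V)=I(\theta;Y^T\mid V)-I(\theta;Y^T\mid U,V)$.

**3.** We first express the existence of good tests as an inequality for priors.

LEMMA 1. *Let $\nu$ be the law of a random signal, $P_\nu^n=\int P_x^n\,d\nu(x)$, and $x_0\in\mathfrak M$. Then in both models*

$$\int\|x-x_0\|^2d\nu(x)\le\bar r(n)^2\,\big(200+64K(P_\nu^n,P_{x_0}^n)\big).$$

PROOF. Fix $\rho>\bar r(n)$, and consider the finitely many integers $q\ge1$ with $2\sqrt q\,\rho\le\operatorname{diam}\mathfrak M$.

In (S) all of them satisfy $q\le n$. Indeed, for $0<\lambda<1/2$ the laws $P_{x'}$ and $P_{x'+\lambda(x''-x')}$ are at total variation distance less than $1/2$. Hence $\operatorname{diam}\mathfrak M\le2r(1)<2\sqrt n\,\rho$.

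For each such $q$, take from the observations $q$ independent pieces of equal length $m\ge n/(2q)$. Since $r(m)<2\sqrt q\,\rho$, each piece admits a test for (2) with radius $2\sqrt q\,\rho$. Let $\psi_q\in\{0,1\}$ indicate that at least half of these tests reject. By Hoeffding's inequality both error probabilities of $\psi_q$ are at most $e^{-q/8}$.

Put $\Psi=\max_q q\psi_q/16$, with $\Psi=0$ if there are no such $q$. Then

$$\mathbf E_{x_0}e^\Psi\le1+\sum_{q\ge1}e^{-q/16}\le17.$$

For $x\in\mathfrak M$ and $q=\lfloor\|x-x_0\|^2/(4\rho^2)\rfloor$ we have

$$16\,\mathbf E_x\Psi\ge q(1-e^{-q/8})\ge q-3\ge\frac{\|x-x_0\|^2}{4\rho^2}-4 .$$

The variational inequality for $K$ gives $\int\mathbf E_x\Psi\,d\nu\le K(P_\nu^n,P_{x_0}^n)+\log17$. Randomization of the tests does not change this divergence. It remains to note that $16+64\log17<200$ and to let $\rho\downarrow\bar r(n)$. ∎

The next lemma is the main step.

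LEMMA 2. *Let $\theta$ be a random signal, let $V$ be jointly distributed with it, and put $v=\mathbf E\,d(\theta,\mathbf E[\theta\mid V])$. Let $Y$ be generated from $\theta$. For every time $n>0$ there is a nonrandom time $t\le n^2v$ such that*

$$\mathbf E\|\theta-\mathbf E[\theta\mid V,Y^t]\|^2\le264\,\bar r(n)^2,\qquad I(\theta;Y^t\mid V)\le(nv)^2 .$$

*If $nv<1$, one can take $t=0$.*

PROOF. Let $\nu_t$ be the conditional law of $\theta$ given $(V,Y^t)$, and let $\theta_t$ be its mean. By convexity $\theta_t\in\mathfrak M$. By (7), the function $\Delta(t)=\mathbf E\,d(\theta,\theta_t)$ is nonincreasing, and $\Delta(0)=v$.

For any prior $\nu$ and any law $Q$, the average $\int K(P_x^n,Q)\,d\nu$ equals $K(P_\nu^n,Q)$ plus the mutual information between signal and observations. We apply this with $\nu=\nu_t$ and $Q=P_{\theta_t}^n$, and take expectations. By (8),

$$\kappa(t):=\mathbf E\,K(P_{\nu_t}^n,P_{\theta_t}^n)=n\Delta(t)-\int_t^{t+n}\Delta(u)\,du\le n\big(\Delta(t)-\Delta(t+n)\big).$$

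The sum of $\kappa(t)$ over $t=0,n,\dots,\lfloor nv\rfloor n$ is therefore at most $nv$. There are more than $nv$ terms, so $\kappa(t)<1$ for one of these times.

For this $t$, apply Lemma 1 conditionally on $(V,Y^t)$, with $\nu=\nu_t$ and $x_0=\theta_t$. Taking expectations gives the first bound. The second follows from (8), since $\int_0^t\Delta\le tv\le n^2v^2$. ∎

THEOREM 1. *In white noise, (4) holds for every $\delta>0$, every convex compact subset $\mathfrak M$ of a separable Banach space, and every bounded linear $A$ which is not constant on $\mathfrak M$.*

PROOF. Suppose that $\hat x$ has maximal root mean square error at most $\varepsilon$. By Chebyshev's inequality, rejecting $x_0$ when $\|\hat x-x_0\|\ge2\varepsilon$ solves (2) with $\rho=4\varepsilon$. This proves the left inequality.

For the right one put $T=\delta^{-2}$ and $n=(\delta p_\delta)^{-1}$. Take any finitely supported prior, and let $V$ consist of the observations up to time $T$. The Bayes risk for estimating $A\theta$ is at most the minimax risk, so $v\le p_\delta^2/2$ in Lemma 2.

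The additional time required by that lemma is thus at most $n^2v\le T/2$. By the minimax theorem, $e(3T/2)^2\le264\,r(n)^2$. Finally (6) gives

$$e(T)^2\le\tfrac32\,e(3T/2)^2\le396\,r(n)^2,$$

and time $n$ corresponds to the noise level $\sqrt{\delta p_\delta}$. ∎

Consider the direct problem $A=I$ in a Hilbert space, where $p_\delta=e_\delta^{\rm stoc}$. Let $n_{\rm est}(\varepsilon)$ and $n_{\rm test}(\varepsilon)$ be the infima of the times at which $e(t)\le\varepsilon$ and $r(t)\le\varepsilon$, respectively. Then for every convex compact class

$$n_{\rm est}(20\varepsilon)\le400\,\varepsilon^2\,n_{\rm test}(\varepsilon)^2. \tag{9}$$

Indeed, let $r(n)\le\varepsilon$, $\delta=(20\varepsilon n)^{-1}$ and $\lambda=e_\delta^{\rm stoc}/(20\varepsilon)$. Then $\sqrt{\delta p_\delta}=\sqrt{\lambda/n}$. If $\lambda>1$, (4) and (6) would give $\lambda\le\sqrt\lambda$, which is impossible. Thus the inequality of Jia and Polyanskiy needs no symmetry, and it holds with absolute constants.

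Convexity cannot be omitted. Let $A=I$ and $\delta=1$, and let $\mathfrak M$ consist of $M$ orthogonal vectors of length $\rho=(\frac12\log M)^{1/2}$. Fano's inequality gives $e_1^{\rm stoc}\asymp\rho$, and $p_1\le\rho$. Yet for large $M$ a single coordinate distinguishes any given element from all the others at noise level $\sqrt\rho$. So the right side of (4) is zero.

**4.** The exact data $Ax$ may contain components which are hard to estimate but matter little for $x$. In that case (4) is wasteful. We now give a bound in which, besides the testing radius, only the size of $\mathfrak M$ appears. For real $k\ge1$, let $\varepsilon_k(\mathfrak M)$ be the infimum of the radii for which $\mathfrak M$ can be covered by at most $e^k$ balls.

THEOREM 2. *Consider (W) or (S) on a convex compact class. Let $k\ge1$, $J=\lceil\log_2\log_2(4k)\rceil$, and let the times $n>0$ and $T$ satisfy $T\ge16n\sqrt k$. If $X$ is a Hilbert space, then*

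$$e(T)^2\le\varepsilon_k(\mathfrak M)^2+264\sum_{i=0}^{J-1}\bar r(2^in)^2. \tag{10}$$

*If $X$ is a separable Banach space, then $e(T)\le34\log_2(4k)\,(\varepsilon_k(\mathfrak M)+\bar r(n))$.*

PROOF. Fix $\varepsilon>\varepsilon_k(\mathfrak M)$ and a finitely supported random signal $\theta$. We supply the statistician with a description of $\theta$ and then withdraw it in $J$ steps. Put

$$n_i=2^in,\qquad\tau_i=8\cdot2^{-i}n\sqrt k,\qquad k_i=4k\,16^{-i}\,4^{-2^i}.$$

These numbers satisfy

$$k_0=k,\qquad k_{i+1}=(n_ik_i/\tau_i)^2,\qquad k_J<1,\qquad\sum_i\tau_i\le T .$$

We construct variables $V_i$ and $U_i$. The variable $V_i$ consists of the actual observations up to a nonrandom time not exceeding $\tau_0+\dots+\tau_{i-1}$. The variable $U_i$ is auxiliary and satisfies

$$I(\theta;U_i\mid V_i)\le k_i. \tag{11}$$

Write $D_i^2=\mathbf E\|\theta-\mathbf E[\theta\mid U_i,V_i]\|^2$.

Initially $V_0$ is empty, and $U_0$ is the index of a ball containing $\theta$ in a cover by at most $e^k$ balls of radius $\varepsilon$. Then (11) holds. Moreover $D_0\le\varepsilon$ in a Hilbert space, and $D_0\le2\varepsilon$ in general.

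Suppose that $U_i$ and $V_i$ have been constructed, and let $Y$ denote the subsequent actual observations. By data processing, $I(U_i;Y^t\mid V_i)\le k_i$ for every $t$. Hence the integrand in (8) is at most $k_i/\tau_i$ at some time $t\le\tau_i$. Put

$$V_{i+1}=(V_i,Y^t),\qquad\theta'=\mathbf E[\theta\mid U_i,V_{i+1}].$$

Then $\theta'$ is a random signal, and

$$v:=\mathbf E\,d(\theta',\mathbf E[\theta'\mid V_{i+1}])\le k_i/\tau_i. \tag{12}$$

Now apply Lemma 2 to $\theta'$, $V_{i+1}$ and $n_i$. Let $U_{i+1}$ be the observations, generated from $\theta'$, which occur in that lemma. They are fictitious and consume no actual observation time. Data processing gives

$$I(\theta;U_{i+1}\mid V_{i+1})\le I(\theta';U_{i+1}\mid V_{i+1})\le(n_iv)^2\le k_{i+1},$$

which is (11) for $i+1$.

Given $(U_i,V_{i+1})$, the variable $U_{i+1}$ is independent of $\theta$. Therefore $\theta'=\mathbf E[\theta\mid U_i,U_{i+1},V_{i+1}]$, and

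$$\theta'':=\mathbf E[\theta\mid U_{i+1},V_{i+1}]=\mathbf E[\theta'\mid U_{i+1},V_{i+1}].$$

By Lemma 2, $\mathbf E\|\theta'-\theta''\|^2\le264\,\bar r(n_i)^2$.

In a Hilbert space, $\theta-\theta'$ and $\theta'-\theta''$ are orthogonal in mean square, and $\mathbf E\|\theta-\theta'\|^2\le D_i^2$. Consequently

$$D_{i+1}^2\le D_i^2+264\,\bar r(n_i)^2 .$$

In a Banach space Jensen's inequality gives $(\mathbf E\|\theta-\theta'\|^2)^{1/2}\le2D_i$. Hence $D_{i+1}\le2D_i+17\bar r(n)$, and $D_J\le2^J(2\varepsilon+17\bar r(n))$.

At the last step $(n_{J-1}v)^2\le k_J<1$, so $U_J$ can be taken empty. Thus $D_J^2$ is the risk of a posterior mean based only on actual observations up to time $T$. The minimax theorem and the bound $2^J\le2\log_2(4k)$ complete the proof. ∎

COROLLARY. *In (W) or (S), let $X$ be a Hilbert space, $s>0$ and $b\ge0$. If $\varepsilon_k(\mathfrak M)=O(k^{-s})$ and $r(t)=O(t^{-s/(2s+2b)})$, then $e(t)=O(t^{-s/(2s+2b+1/2)})$. In white noise this reads*

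$$r_\delta=O\big(\delta^{\frac s{s+b}}\big)\quad\Longrightarrow\quad e_\delta^{\rm stoc}=O\big(\delta^{\frac s{s+b+1/4}}\big).$$

PROOF. Since $s/(2s+2b)\le1/2$, the function $\bar r$ satisfies the same bound as $r$. In (10) take $k=T^{1/(2s+2b+1/2)}$ and $n=\lfloor T/(16\sqrt k)\rfloor\asymp k^{2s+2b}$. The sum is dominated by a geometric series, and the right side is $O(k^{-2s})$. ∎

For comparison we record a bound of the classical Le Cam–Birgé type. In white noise, for a Hilbert space $X$,

$$(e_\delta^{\rm stoc})^2\le\varepsilon_k(\mathfrak M)^2+3\,\omega(\delta\sqrt k)^2. \tag{13}$$

To see this, stop the above construction at (12), with $i=0$ and $\tau_0=\delta^{-2}$. Put $z=\theta'-\mathbf E[\theta'\mid V_1]$ and $\eta=\delta\sqrt k$. Then $\mathbf E\|Az\|^2\le2\eta^2$, while $\|z\|^2\le\omega(\eta)^2(1+\|Az\|^2/\eta^2)$ by (6). Orthogonality and the minimax theorem give (13).

So a deterministic stability estimate yields an estimator once the noise is reduced by a factor $k^{1/2}$. By (10), tests yield one after a reduction of order $k^{1/4}$.

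**5.** From now on $X$ is a Hilbert space and the random noise is white. For $a\ge0$ and $s>0$ we say that the problem has *degree $(a,s)$* if

$$\varepsilon_k(\mathfrak M)\asymp k^{-s},\qquad\varepsilon_k(A\mathfrak M)=O(k^{-s-a}),\qquad e_\delta^{\det}=O\big(\delta^{\frac s{s+a}}\big). \tag{14}$$

These are three properties of the setting of Nussbaum and Pereverzev which make no reference to a scale or a basis. We put $\mu=s+a$. The letters $c,C$ denote positive constants independent of $\delta$ and $k$.

For upper bounds we combine a $\chi^2$ test with a supremum test, as is customary in sparse detection (see Baraud (2002)).

LEMMA 3. *Let $P$ be an orthogonal projector of rank $N\ge1$ in the data space. Put*

$$\mathfrak K=(I-P)A(\mathfrak M-\mathfrak M),\qquad\varrho=\sup_{g\in\mathfrak K}\|g\|,\qquad w=\mathbf E\sup_{g\in\mathfrak K}(g,\xi).$$

*Then, with an absolute constant $C$,*

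$$r_\delta\le\omega\big(C\delta N^{1/4}+C\min\{\varrho,\sqrt{\delta w}\}\big).$$

PROOF. Subtract $Ax_0$, so that $y=h+\delta\xi$ with $h=A(x-x_0)$. The statistic $\|Py\|^2-N\delta^2$ has mean $\|Ph\|^2$ and variance $2N\delta^4+4\delta^2\|Ph\|^2$. By Chebyshev's inequality it detects $\|Ph\|\ge C\delta N^{1/4}$ with both errors at most $1/8$.

If $w<\infty$, we also reject when $\sup_{g\in\mathfrak K}(g,y)>8\delta w$. For $h=0$ this has probability at most $1/8$. For $g=(I-P)h$ the supremum is at least $\|g\|^2+\delta(g,\xi)$. Hence rejection has probability at least $3/4$ when $\|g\|\ge C(\delta+\sqrt{\delta w})$.

Since also $\|g\|\le\varrho$, the combined test detects every $h$ whose norm exceeds $\eta=C'(\delta N^{1/4}+\min\{\varrho,\sqrt{\delta w}\})$. Finally, $\|x-x_0\|>\omega(\eta)$ implies $\|h\|>\eta$. ∎

We also need an estimate from Pisier (1989), Chapter 9; see also Li and Linde (1999). Let $B$ be a symmetric convex compact subset of a Hilbert space with $\mathbf E\sup_{g\in B}(g,\xi)<\infty$. For each $N$ there is an orthogonal projector $P$ of rank at most $N$ such that

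$$\mathbf E\sup_{g\in B}((I-P)g,\xi)\le C\sum_{k\ge cN}k^{-1/2}(1+\log k)\,\varepsilon_k(B), \tag{15}$$

with absolute constants, provided $N$ exceeds an absolute constant.

THEOREM 3. *Let $\mathfrak M$ be convex and compact, and let the problem have degree $(a,s)$. Then, as $\delta\to0$, the errors $e_\delta^{\det}$ and $e_\delta^{\rm stoc}$ have degrees $a$ and $a+1/2$, and with $\gamma^*$ from (5),*

$$c\,\delta^{\frac s{s+a+1/4}}\le r_\delta\le C\,\delta^{\frac s{s+a+\gamma^*}}\log^{1/2}(1/\delta).$$

PROOF. We begin with the two errors, where the argument is standard. Let $k=\delta^{-1/(\mu+1/2)}$, so that $\delta\sqrt k=k^{-\mu}$. From (3), (13) and (14) we get $e_\delta^{\rm stoc}\le Ck^{-s}$. Applying (13) to the class $A\mathfrak M$ and the identity operator, we get $p_\delta\le Ck^{-\mu}$.

For the lower bound we follow Yang and Barron (1999). Comparison with the uniform mixture of Gaussian laws centered at a net of $A\mathfrak M$ shows that, for every prior,

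$$I(\theta;y)\le k+\frac{\varepsilon_k(A\mathfrak M)^2}{2\delta^2}\le C_1k .$$

For $k'=2C_1k+2$, the class $\mathfrak M$ contains more than $e^{k'}$ points at mutual distances greater than $\varepsilon_{k'}(\mathfrak M)/2$. Fano's inequality gives $e_\delta^{\rm stoc}\ge ck^{-s}$.

Now use (13) with $\Lambda k$ in place of $k$, where $\Lambda$ is a large constant. Together with (6) this gives $\omega(k^{-\mu})\ge ck^{-s}$. Thus both errors have the stated degrees.

We turn to testing. Since $\sqrt{\delta p_\delta}\le Ck^{-\mu-1/4}$, Theorem 1 and (6) give

$$r_{k^{-\mu-1/4}}\ge c\,e_\delta^{\rm stoc}\ge ck^{-s}.$$

As $k$ is an arbitrary large real number, this is the asserted lower bound.

If $\mu\le1/2$, then $\gamma^*=1/2$, and the upper bound follows from $r_\delta\le4e_\delta^{\rm stoc}$.

Let $\mu>1/2$. The set $B=A(\mathfrak M-\mathfrak M)$ has $\varepsilon_k(B)\le Ck^{-\mu}$, so its Gaussian supremum is finite by Dudley's bound. By (15), a projector of rank at most $N$ gives $w\le CN^{1/2-\mu}\log N$ in Lemma 3. Taking $N\asymp\delta^{-1/\mu}$, we obtain

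$$r_\delta\le\omega\big(C\delta^{1-\frac1{4\mu}}\log^{1/2}(1/\delta)\big)\le C\delta^{\frac s\mu(1-\frac1{4\mu})}\log^{1/2}(1/\delta).$$

The exponent equals $s/(\mu+\gamma^*)$. ∎

Neither exponent in Theorem 3 can be improved.

THEOREM 4. *For every $a\ge0$, $s>0$ and $\gamma\in[1/4,\gamma^*)$ there is a problem of degree $(a,s)$, with a symmetric convex compact class, for which $r_\delta\asymp\delta^{s/(s+a+\gamma)}$.*

PROOF. Let $k$ run over the powers of 2, and put $m=\lceil k^{2\gamma}\rceil$. Let $X$ be the orthogonal sum of the blocks $\mathbb R^k\oplus\mathbb R^{m\times m}$, and let $A$ multiply block $k$ by $k^{-a}$. Denote the unit ball of $\ell_p^N$ by $B_p^N$, and set

$$G_k=B_2^k\times\big(B_2^{m^2}\cap\sqrt m\,B_1^{m^2}\big),\qquad\mathfrak M=\prod_k k^{-s}G_k .$$

Splitting the blocks at $\kappa$ gives $\omega(\delta)\le C(\kappa^a\delta+\kappa^{-s})$, which implies the last condition in (14). The lower bound $\varepsilon_k(\mathfrak M)\ge ck^{-s}$ follows by a volume comparison in $k^{-s}B_2^k$.

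For the upper entropy bounds, the condition $\gamma<\gamma^*$ allows us to choose $\vartheta$ and $\mu'>\mu$ with

$$0\le2-\frac1{2\gamma}<\vartheta<1,\qquad2\mu'\vartheta<1 .$$

By the volume bound and Maurey's empirical bound, for $\eta\le1$ the set $G_k$ has a $2\eta$-net whose cardinality has logarithm at most

$$k\log(3/\eta)+\min\{m^2\log(3/\eta),\ Cm\eta^{-2}\log(2m)\}\le Ck\,\eta^{-2\vartheta}\log(3/\eta).$$

Here we bounded the minimum by a weighted geometric mean and used $2\gamma(2-\vartheta)<1$.

Fix a power of two $\kappa$. Discard the blocks $k>\kappa$, and in block $k=\kappa/u$ use $\eta=u^{-\mu'}$. The logarithm of the cardinality of the product net is at most

$$C\kappa\sum_{u=1,2,4,\dots}u^{2\mu'\vartheta-1}\log(2u)\le C\kappa .$$

Its accuracy is at most $C\kappa^{-\sigma}\sum_uu^{\sigma-\mu'}\le C\kappa^{-\sigma}$, where $\sigma=s$ for $\mathfrak M$ and $\sigma=\mu$ for $A\mathfrak M$. This proves (14).

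In Lemma 3 let $P$ project onto the blocks $k\le\kappa$, with $\kappa\asymp\delta^{-1/(\mu+\gamma)}$. Then $N\le C\kappa^{4\gamma}$ and $\varrho\le C\kappa^{-\mu}$, so $r_\delta\le C\kappa^{-s}$.

For the converse choose $k\asymp\kappa$ with $\lambda:=k^{-2\mu}/(m\delta^2)\le1$. Independently in each row of the matrix part of block $k$, place one entry $\pm k^{-s}m^{-1/2}$, with uniformly random position and sign. All other coordinates are zero. The resulting signals belong to $\mathfrak M$ and have norm $k^{-s}$. The $\chi^2$ divergence of the mixture from pure noise satisfies

$$1+\chi^2=\Big(1+\frac{\cosh\lambda-1}m\Big)^m\le e^{\cosh1-1}<2 .$$

The total variation distance is therefore less than $1/2$, and $r_\delta\ge k^{-s}$. ∎

Finally we return to Hilbert scales. Let the generator of the scale have eigenvalues of order $k$, with eigenvectors $\psi_k$, and let $\|Ax\|\asymp\|x\|_{-a}$. No commutation is assumed. Let $\mathfrak M$ be any closed convex subset of the ball $\{\|x\|_s\le R\}$ with $\varepsilon_k(\mathfrak M)\ge ck^{-s}$.

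Then (14) holds, by the entropy bounds for ellipsoids and the interpolation inequality. Projecting onto the span of $A\psi_1,\dots,A\psi_N$ gives $\varrho\le CN^{-\mu}$ in Lemma 3. With $N\asymp\delta^{-1/(\mu+1/4)}$ this matches the lower bound of Theorem 3. Hence the degrees $a$, $a+1/4$ and $a+1/2$ of deterministic recovery, testing and stochastic recovery persist under every closed convex constraint that preserves the order of the entropy.
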